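# THE SMALLEST COVERAGE ERROR OF CONFIDENCE INTERVALS OF OPTIMAL WIDTH FOR A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider densities that have Hölder smoothness $r$ and are bounded away from zero on an interval, and confidence intervals whose mean width is of the minimax order $n^{-r/(2r+1)}$. We determine how accurate the coverage of such intervals can be, uniformly over the class, when coverage is averaged over a window $m$ optimal bandwidths long. If $m$ is bounded, the coverage error cannot tend to zero. If $m\to\infty$, suppose the average coverage probability has error $O(m^{-a})$ and the proportion of points actually covered has mean squared error $O(m^{-v})$. We prove that every method obeys $a/r+v\le1$ and $v\le 2r/(2r+1)$. Every pair satisfying both inequalities strictly is attained by an ordinary kernel interval with a calibrated, randomized critical point. This requires no undersmoothing, no additional derivative and no knowledge of the Hölder constant. On a fixed window the best coverage error is $n^{-r/(2r+1)}$, and the best root mean squared error of the covered proportion is $n^{-r/(2r+1)^2}$, each up to an arbitrarily small power of $n$.

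*AMS subject classifications.* Primary 62G15; secondary 62G07, 62C20.

*Key words and phrases.* Average coverage, bias, confidence interval, coverage error, minimax rate, smoothing.

## 1. Introduction.

An optimally smoothed density estimator has bias and standard deviation of the same order, and the bootstrap reproduces only the second. Hall [7] compared the two standard remedies, explicit bias estimation and undersmoothing, by fixing the number of derivatives and asking which gives the smaller coverage error. Tuned for that purpose, both give intervals wider by an order of magnitude than the optimal error of estimation. He left open the problem of finding, from the data, a setting at which coverage is correct. Here we again fix the smoothness and judge by coverage error. We require width of optimal order, and we find the smallest error that any method can achieve.

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Fix $r>0$ and $L>3$, and let $r'$ be the largest integer strictly less than $r$. Write $\mathcal F$ for the class of densities which satisfy
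$$L^{-1}\le f(x)\le L,\qquad |f^{(r')}(x)-f^{(r')}(y)|\le L|x-y|^{r-r'}\qquad(-1<x,y<2).$$
The optimal orders of bandwidth and of estimation error are
$$h_0=n^{-1/(2r+1)},\qquad w=h_0^r=(nh_0)^{-1/2}.$$
Take a window $W=[0,\delta]$, where $\delta=\delta(n)\in[0,1]$, and put $m=\delta/h_0$. Write $\langle g\rangle=\delta^{-1}\int_Wg$, interpreted as $g(0)$ if $\delta=0$. Given confidence intervals $I(x)$, $x\in W$, of nominal level $\alpha\in(0,1)$, the proportion of the window that they cover is
$$\mathcal C=\langle 1\{f\in I\}\rangle .$$
Its expectation is the average coverage probability. We measure error by
$$B_n=\sup_{f\in\mathcal F}|E_f\,\mathcal C-\alpha|,\qquad V_n=\sup_{f\in\mathcal F}E_f(\mathcal C-\alpha)^2 .$$
The intervals have *optimal width* if, for a constant $A$ and all large $n$,
$$\sup_{f\in\mathcal F}E_f\langle|I|\rangle\le Aw. \tag{1.1}$$

When $m$ is bounded, and in particular at a single point, (1.1) prevents $B_n$ from tending to zero. Our main result concerns the case $m\to\infty$. There, every method satisfying (1.1) obeys
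$$B_n^{1/r}\,V_n\ \ge\ m^{-1-o(1)}. \tag{1.2}$$
Together with the trivial bounds $B_n^2\le V_n\le1$, this is the only restriction on the polynomial rates of $B_n$ and $V_n$.

To illustrate, assume four derivatives, as in the leading example of [7], and take $W=[0,1]$. Intervals of width $n^{-4/9}$ can have average coverage probability within $n^{-4/9+\epsilon}$ of $\alpha$, but not within $n^{-4/9-\epsilon}$. The proportion of points covered can be brought within $n^{-4/81+\epsilon}$ of $\alpha$ in root mean square, but not within $n^{-4/81-\epsilon}$. No method approaches both rates at once. For comparison, Hall's best undersmoothed interval has the smaller coverage error $n^{-4/5}$ at each point, and the larger width $n^{-2/5}$.

The optimal method is a form of explicit bias estimation. The coverage of a kernel interval at $x$ is, to first order, an entire function of the standardized bias $\eta(x)$. We make no attempt to estimate $\eta(x)$ itself. Instead we estimate the averages $\langle\eta^k\rangle$ for a growing number of values of $k$, and use them to adjust the critical point.

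Section 2 constructs the intervals. Section 3 states the theorems and their consequences, and Sections 4 and 5 give the proofs. Our positive results concern coverage averaged over a window, not coverage at each point or simultaneous coverage. The construction uses sample splitting and randomization. It is designed to attain the rates, and we make no claim about its performance in small samples.

Coverage error at a point has been studied further by Calonico, Cattaneo and Farrell [5, 6]. The second of these papers gives minimax rates in regression, within a class of Wald-type intervals and without a constraint on width. Intervals that allow for the largest possible bias have optimal width [1], but they require the value of $L$ and are conservative when the bias is smaller. Low [11] showed that pointwise intervals cannot adapt to unknown smoothness.

Average coverage goes back to Wahba [14] and Nychka [12]. Hall and Horowitz [8], Cai, Low and Ma [4] and Armstrong, Kolesár and Plagborg-Møller [2] obtained one-sided guarantees for this or related criteria. The closest method to ours is that of [2], which chooses a conservative critical point from estimated moments of the standardized bias. None of these papers determines the best attainable size of the two-sided error.

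We also borrow from functional estimation. Polynomial approximation and moment-matching priors were used for $L_p$ norms by Lepski, Nemirovski and Spokoiny [10]. Restricting the combinations of resolution levels in a multilinear estimator is an idea of Kerkyacharian and Picard [9] and Robins, Li, Tchetgen and van der Vaart [13]. However, (1.2) is not a bound for estimating a given functional. A method may choose the centre and length of each interval so as to cancel the effect of any given moment, and most of Section 5 is needed to show that it cannot cancel them all.

## 2. Construction of the intervals.

**2.1. *Summary.*** Section 2.2 divides the sample and defines the basic estimators. Section 2.3 estimates average coverage as a function of the critical point, and Section 2.4 chooses that point. Throughout this section $m\to\infty$ and $n$ is large.

**2.2. *Density and variance estimators.*** Let $K$ be a bounded kernel that vanishes outside $[-1,1]$, with $\int K=1$ and $\int y^iK(y)\,dy=0$ for $1\le i\le r'$. Let $h$ be a nonrandom bandwidth with $h/h_0$ bounded away from zero and infinity. Suppose we are given exponents $a,v>0$ with
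$$a/r+v<1,\qquad v<2r/(2r+1). \tag{2.1}$$
Then we may choose $\gamma$ and $\varepsilon>0$ such that
$$\max(a,v/2)/r<\gamma<1-v,\qquad 2\varepsilon<\min\{(1-\gamma-v)/2,\ r\gamma-v/2\}. \tag{2.2}$$
Put
$$\tau=1/\log\log m,\quad k_n=\lceil\tau^{1/2}\log m\rceil,\quad J=\lfloor\gamma\log_2m\rfloor,\quad \Delta=m^{-v/2},\quad Q=\lceil r/\varepsilon\rceil .$$

The *main sample* consists of the first $n_0=n-(2Q+3)\lceil\tau n\rceil$ observations, so that $n_0/n\to1$. The next $\lceil\tau n\rceil$ form the *pilot sample*. From the rest, take disjoint blocks $\mathcal X_0,\dots,\mathcal X_Q$ whose sizes are independent Poisson variables with mean $\tau n$. If there are too few observations for this, use the critical point $\hat t=1$ below.

Define
$$\hat f(x)=\frac1{n_0h}\sum_{i=1}^{n_0}K\Big(\frac{x-X_i}h\Big),\qquad b=E\hat f-f,\qquad\sigma^2=\operatorname{var}\hat f,\qquad\eta=b/\sigma .$$
Then $\sigma^2=s^2/(n_0h)$, where $s^2(x)$ is the variance of $h^{-1/2}K\{(x-X_1)/h\}$. Let $\hat s^2$ and $\tilde s^2$ be the corresponding empirical variances in the main and pilot samples, and put
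$$\hat\sigma^2=\hat s^2/(n_0h),\qquad\tilde\sigma^2=\max(\tilde s^2,\tau)/(n_0h).$$
The first of these is the variance estimator of [7].

**2.3. *An estimator of average coverage.*** Let $Z$ be standard normal and let $He_k$ be the $k$th Hermite polynomial. For $t\ge0$ put
$$G_t(y)=P(|Z+y|\le t)=\sum_{k\ge0}\beta_k(t)y^k,\qquad \beta_k(t)=\frac{E[1\{|Z|\le t\}He_k(Z)]}{k!}.$$
By the Cauchy–Schwarz inequality, $|\beta_k(t)|\le(k!)^{-1/2}$. The intervals $\hat f\pm t\hat\sigma$ have average coverage probability close to
$$F(t)=\langle G_t(\eta)\rangle .$$
Write $t_f$ for the solution of $F(t)=\alpha$.

To estimate $F$, decompose the bias by scale:
$$b=\sum_{j\ge0}d_j,\qquad d_j=K_j*f,\qquad K_j(u)=\frac{2^j}hK\Big(\frac{2^ju}h\Big)-\frac{2^{j+1}}hK\Big(\frac{2^{j+1}u}h\Big).$$
Take one of the blocks $\mathcal X_l$ and give its points independent marks, uniform on $(0,1]$. For $1\le i\le k$, put
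$$\hat d_j^{\,(k,i)}(x)=\frac k{\tau n}\sum K_j(x-X),$$
where the sum is over the points $X$ whose marks lie in $((i-1)/k,i/k]$. For fixed $k$, these $k$ sets of points are independent Poisson processes. Define
$$\hat\mu_k=\Big\langle\tilde\sigma^{-k}\sum_{j_1+\dots+j_k\le J}\ \prod_{i=1}^k\hat d_{j_i}^{\,(k,i)}\Big\rangle,\qquad \hat F_l(t)=\beta_0(t)+\sum_{k=1}^{k_n}\beta_k(t)\hat\mu_k. \tag{2.3}$$
Note that the restriction is on the *sum* of the levels $j_i$. This gives the same orders of bias and variance for every $k$.

**2.4. *The critical point.*** Let $\tilde t$ be the smallest $t\in[0,\log m]$ with $\hat F_0(t)\ge\alpha$, or $\log m$ if there is none. Put
$$t_\pm=\max(\tilde t\pm\Delta,0),\qquad\tilde D=\hat F_0(t_+)-\hat F_0(t_-).$$
If $\tilde D\le0$, take $\hat t=\tilde t$. Otherwise let $\pi_0=1/2$ and
$$\pi_l=\pi_{l-1}+\frac{\alpha-(1-\pi_{l-1})\hat F_l(t_-)-\pi_{l-1}\hat F_l(t_+)}{\tilde D},\qquad1\le l\le Q. \tag{2.4}$$
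Let $\hat\pi$ be the point of $[0,1]$ nearest to $\pi_Q$. Take $\hat t=t_+$ with probability $\hat\pi$, and $\hat t=t_-$ otherwise. Our intervals are
$$\hat I(x)=[\hat f(x)-\hat t\hat\sigma(x),\ \hat f(x)+\hat t\hat\sigma(x)],\qquad x\in W. \tag{2.5}$$
Nothing in their definition depends on $L$.

## 3. Main results.

**3.1. *Summary.*** Section 3.2 states the upper and lower bounds. Section 3.3 derives the minimax rates, and Section 3.4 discusses the exponents and the constraint on width.

**3.2. *The two theorems.*** The first theorem describes the intervals just constructed.

**THEOREM 1.** *Assume that $m\to\infty$, that $K$ and $h$ are as in Section 2.2, and that $a,v>0$ satisfy (2.1). Then the intervals (2.5) satisfy (1.1) for some $A$, and*
$$B_n=O(m^{-a}),\qquad V_n=O(m^{-v}).$$
*Moreover, $\sup_{f\in\mathcal F}P_f(|\hat t-t_f|>2m^{-v/2})=O(m^{-\lambda})$ for every $\lambda>0$.*

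Thus the intervals are asymptotically no wider than those we would build on $\hat f$ if the correct critical point $t_f$ were known.

In the second theorem the $I(x)$ are arbitrary, possibly randomized, sets, and $|I(x)|$ denotes Lebesgue measure. We ask only that the relation $y\in I(x)$ be jointly measurable in $x$, $y$, the data and the randomization. The sets may depend on $r$ and $L$.

**THEOREM 2.** *Let the sets $I(x)$ satisfy (1.1), with any constant $A$.*

(a) *Assume that $m\to\infty$. If $B_n=O(m^{-a})$ and $V_n=O(m^{-v})$ along a subsequence, where $a,v\ge0$, then $a/r+v\le1$.*

(b) *If $m$ is bounded, then $\liminf B_n>0$.*

Part (a) gives (1.2), on passing to subsequences along which $\log B_n/\log m$ and $\log V_n/\log m$ converge in $[-\infty,0]$.

**3.3. *Minimax rates.*** Since $B_n^2\le V_n\le1$, we may always take $v=0$, or alternatively $a=v/2$, in Theorem 2(a). Comparing with Theorem 1 gives the following.

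**COROLLARY.** *Assume that $m\to\infty$ and let $\epsilon>0$. Among methods of optimal width:*

(i) *$B_n=O(m^{-r+\epsilon})$ is attainable, and $B_n=O(m^{-r-\epsilon})$ is not;*

(ii) *$V_n^{1/2}=O(m^{-r/(2r+1)+\epsilon})$ is attainable, and $V_n^{1/2}=O(m^{-r/(2r+1)-\epsilon})$ is not.*

For $W=[0,1]$ we have $m=n^{1/(2r+1)}$, and the two rates are $n^{-r/(2r+1)}$ and $n^{-r/(2r+1)^2}$. The theorems also show that optimal width is compatible with $B_n\to0$ if and only if $m\to\infty$. Hence uniformly exact coverage forces a loss in the order of width only when it is demanded at the spatial resolution of the estimator itself.

**3.4. *Interpretation.*** A term of (2.3) with $j_1+\dots+j_k=j$ has mean of order at most $2^{-rj}$ and variance of order at most $2^j/m$, apart from factors depending on $k$ and $\tau$. Stopping at $2^j=m^\gamma$ leaves a systematic error $m^{-r\gamma}$ and a variance $m^{\gamma-1}$. Eliminating $\gamma$ gives the boundary in (1.2).

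The exponent $r/(2r+1)^2$ can also be seen in [10]. There, in the white noise model, the $L_k$ norm is estimated at the rate $n^{-r/(2r+1-1/k)}$ for even $k$. The $k$th power of the ratio of this rate to $w$ has an exponent tending to $-r/(2r+1)^2$ as $k\to\infty$. Thus the limit on accuracy is set by high powers of the bias, and not by the term in $\eta^2$ which leads Hall's expansion.

Some constraint on width is essential. If $\delta>0$, taking $I(x)$ to be the whole line on a proportion $\alpha$ of $W$, and empty elsewhere, gives $B_n=V_n=0$. Theorem 2 shows that no device of this kind helps under (1.1), however large $A$ is.

## 4. Proof of Theorem 1.

The proof has four steps. All bounds are uniform in $f\in\mathcal F$ and $x\in W$. The letters $c,C$ denote positive constants, and $\lambda>0$ is arbitrary.

The supply of observations for the Poisson blocks runs out with probability at most $e^{-c\tau n}$, and always $\hat t\le1+\log m$. We may therefore treat the supply as unlimited, so that the main sample, the pilot sample and the blocks are independent. Taylor's theorem and the bounds on $f$ give
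$$|d_j|\le Cw2^{-jr},\qquad c\le s\le C,\qquad|\eta|\le C,\qquad\tilde\sigma\ge c\tau^{1/2}w. \tag{4.1}$$
The choices of $\tau$ and $k_n$ ensure that, for each fixed $C$,
$$(C/\tau)^{k_n}=m^{o(1)},\qquad\binom{J+k_n}{k_n}=m^{o(1)}. \tag{4.2}$$
Put $e_n=w(\log n)^2$. Since $w\le m^{-r}$ and $\gamma<1$, we have $e_n\log n=O(w^\gamma)=O(m^{-r\gamma})$.

**STEP (i): Coverage for a fixed critical point.** By Bernstein's inequality,
$$P(|\hat s^2-s^2|>e_n)+P(|\tilde s^2-s^2|>e_n)=O(n^{-\lambda}). \tag{4.3}$$
Let $\mathcal C_t$ be the proportion covered by $\hat f\pm t\hat\sigma$. The Berry–Esseen bound for $(\hat f-E\hat f)/\sigma$ is $O(w)$. Hence, by (4.3),
$$E\,\mathcal C_t=F(t)+O(m^{-r\gamma})\qquad\text{uniformly in }0\le t\le1+\log m. \tag{4.4}$$

Coverage at $x$ depends only on the points of the main sample within distance $h$ of $x$. The restriction of that sample to a set of probability $p$ is within total variation distance $p$ of a Poisson process. This follows because the binomial $(n_0,p)$ and Poisson $(n_0p)$ laws are within that distance [3]. Consequently the coverage indicators at points more than $2h$ apart have covariance $O(h)$, and
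$$\operatorname{var}\mathcal C_t=O(h/\delta+h)=O(m^{-1})\qquad\text{uniformly in }t. \tag{4.5}$$

We have $F(0)=0$, $0<F'\le1$ and $|F''|\le1$. Since $\eta$ is bounded, $F'$ is bounded away from zero on bounded sets, and $\alpha\le t_f\le C$.

**STEP (ii): The mean of $\hat F_l$.** Let $\bar F(t)$ be the mean of $\hat F_l(t)$ given the pilot sample. It is obtained by replacing each $\hat d_j^{\,(k,i)}$ by $d_j$ in (2.3), and it does not depend on $l$. Writing $|j|=j_1+\dots+j_k$, we have from (4.1) that
$$|\bar F(t)-\langle G_t(b/\tilde\sigma)\rangle|\le\sum_{k=1}^{k_n}(C\tau^{-1/2})^k\sum_{|j|>J}2^{-r|j|}+\sum_{k>k_n}\frac{(C\tau^{-1/2})^k}{(k!)^{1/2}}.$$
For any $0<u<r$, the inner sum is at most $2^{-(r-u)J}(1-2^{-u})^{-k}$. By (4.2), the first term is therefore at most $m^{-r\gamma+o(1)}$. In the second term the $k$th summand is at most $(\log m)^{-k/4}$. That term is thus at most $2\exp(-\tfrac14\tau^{-1/2}\log m)=O(m^{-\lambda})$.

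Since $0\le G_t\le1$ and $|G_t'|\le1$,
$$|\langle G_t(b/\tilde\sigma)\rangle-F(t)|\le Ce_n+\langle1\{|\tilde s^2-s^2|>e_n\}\rangle .$$
By (4.3) and Markov's inequality, the last average is at most $e_n$ on an event $\mathcal E_1$ of probability $1-O(n^{-\lambda})$. On $\mathcal E_1$, using (2.2),
$$\sup_t|\bar F(t)-F(t)|\le m^{-r\gamma+o(1)}\le\Delta m^{-\varepsilon}. \tag{4.6}$$

**STEP (iii): The fluctuation of $\hat F_l$.** Condition on the pilot sample, and let $k\le k_n$. For $\nu\ge2$, the $\nu$th cumulant of $\hat d_j^{\,(k,i)}(x)/w$ equals
$$w^{-\nu}\{k/(\tau n)\}^{\nu-1}\int K_j(x-y)^\nu f(y)\,dy.$$
Its absolute value is at most $C^\nu(k/\tau)(kw/\tau)^{\nu-2}2^{j(\nu-1)}$. Here $kw/\tau\le1$, and the first cumulant is bounded. Hence for each fixed even $p$,
$$\|\hat d_j^{\,(k,i)}/w\|_2\le C(k/\tau)^{1/2}2^{j/2},\qquad\|\hat d_j^{\,(k,i)}/w\|_p\le C_p(k/\tau)^{1/2}2^{j}.$$

Write $(k!)^{-1/2}\hat\mu_k=\langle Z_k\rangle$, where $Z_k$ is the integrand in (2.3) divided by $(k!)^{1/2}$. The $k$ factors in each product are independent, and $k^k/k!\le e^k$. The number of products is $\binom{J+k}k$. So (4.1) and (4.2) give, uniformly in $k\le k_n$,
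$$\|Z_k(x)\|_2\le m^{\gamma/2+o(1)},\qquad\|Z_k(x)\|_p\le m^{\gamma+o(1)}.$$

Divide $W$ into equal pieces of length between $2h$ and $4h$. Their number is of order $m$. The averages of $Z_k$ over the even-numbered pieces are independent, as are those over the odd-numbered pieces. Rosenthal's inequality yields
$$\|\langle Z_k\rangle-E\langle Z_k\rangle\|_p\le m^{o(1)}\{m^{(\gamma-1)/2}+m^{\gamma-1+1/p}\}.$$
Sum over $k$, and recall (2.2) and the bound $|\beta_k|\le(k!)^{-1/2}$. For each even $p\ge2/(1-\gamma)$ and all large $n$, we obtain
$$\Big\|\sup_t|\hat F_l(t)-\bar F(t)|\Big\|_p\le m^{(\gamma-1)/2+o(1)}\le\Delta m^{-2\varepsilon}. \tag{4.7}$$

**STEP (iv): The critical point.** Let $\mathcal E$ be the part of $\mathcal E_1$ on which $\sup_t|\hat F_0-\bar F|\le\Delta m^{-\varepsilon}$. By (4.7) with $p$ large, $P(\mathcal E^c)=O(m^{-\lambda})$. Condition on the pilot sample and on $\mathcal X_0$ with its marks, and suppose that $\mathcal E$ holds.

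By (4.6) and the properties of $F$, we have $\tilde t=t_f+O(\Delta m^{-\varepsilon})$. Hence $|\hat t-t_f|\le2\Delta$, which proves the last assertion of the theorem. Put
$$\bar D=\bar F(t_+)-\bar F(t_-),\qquad\bar\pi=\{\alpha-\bar F(t_-)\}/\bar D .$$
The same facts show that $c\Delta\le\bar D\le C\Delta$, that $\bar D/\tilde D=1+O(m^{-\varepsilon})$, and that $\bar\pi=\frac12+o(1)$. The recursion (2.4) may be written
$$\pi_l-\bar\pi=(1-\bar D/\tilde D)(\pi_{l-1}-\bar\pi)-U_l/\tilde D,$$
where
$$U_l=(1-\pi_{l-1})(\hat F_l-\bar F)(t_-)+\pi_{l-1}(\hat F_l-\bar F)(t_+).$$

Now $\hat F_l$ is independent of $\pi_{l-1}$. Therefore $EU_l=0$ and, by (4.7), $\|U_l\|_p\le(1+2\|\pi_{l-1}\|_p)\Delta m^{-\varepsilon}$. By induction on $l$,
$$|E\pi_Q-\bar\pi|=O(m^{-Q\varepsilon})=O(m^{-r}),\qquad\|\pi_Q-\bar\pi\|_p=O(m^{-\varepsilon}).$$
The second bound, with $p$ large, gives
$$E|\hat\pi-\pi_Q|\le E\big[|\pi_Q-\bar\pi|\,1\{|\pi_Q-\bar\pi|>\tfrac14\}\big]=O(m^{-r}).$$
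So the conditional mean of $\bar F(\hat t)$ is $\bar F(t_-)+\bar D\,E\hat\pi=\alpha+O(m^{-r})$.

Remove the conditioning, and note that $\hat t$ is independent of the main sample. By (4.4) and (4.6),
$$E\,\mathcal C=EF(\hat t)+O(m^{-r\gamma})=\alpha+O(m^{-r\gamma+o(1)})=\alpha+O(m^{-a}).$$
By (4.4) and (4.5),
$$E(\mathcal C-\alpha)^2=O(m^{-1}+m^{-2r\gamma}+\Delta^2)=O(m^{-v}).$$
Finally, $E\langle|\hat I|\rangle=2E\hat t\,\langle E\hat\sigma\rangle=O(w)$. $\square$

## 5. Proof of Theorem 2.

We argue by contradiction, in six steps. The idea is to add to $f$ fine oscillations whose $k$th moment the data cannot determine. If coverage is too accurate, the probability that $I(x)$ contains a given value must be insensitive to that moment, for every large $k$. In the limit this makes the probability a polynomial in the value, which is incompatible with (1.1).

**STEP (i): Choice of scales.** We shall use $q$ cells, an integer $k_0\ge2$, and integers $M_k=M_k(n)$ such that, for each fixed $k\ge k_0$,
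$$M_k\to\infty,\qquad B_nM_k^{rk}\to0,\qquad qV_nM_k^{1-k}\to0,\qquad qM_k^{1-k-2rk}\to0. \tag{5.1}$$
All limits are taken along a subsequence on which the theorem is supposed to fail. Once $k_0$ is chosen, we put $T=4Ak_0^2/\alpha$ and then take a large constant $\Lambda$.

For part (a), suppose that $a/r+v>1$. Since $B_n^2\le V_n$, we may assume that $a\ge v/2$, and then $a/r>1/(2r+1)$. Choose $\gamma$ with
$$\max\{1-v,\ 1/(2r+1)\}<\gamma<a/r,$$
and put $M_k=\lceil m^{\gamma/k}\rceil$. Divide $W$ into $q=\lfloor m/\Lambda\rfloor$ equal cells. The last three quantities in (5.1) are, respectively,
$$O(m^{r\gamma-a}),\qquad O(m^{1-v-\gamma+\gamma/k}),\qquad O(m^{1-(2r+1)\gamma+\gamma/k}).$$
So (5.1) holds with a $k_0$ that does not depend on $\Lambda$.

For part (b), suppose that $B_n\to0$. Take $k_0=2$, $q=1$ and $M_k=\lceil(B_n+n^{-1})^{-1/(2rk)}\rceil$. Again (5.1) holds. The single cell has length $\Lambda h_0$, and its position is specified below.

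In both cases the length $\ell$ of a cell satisfies $\Lambda h_0\le\ell\le2\Lambda h_0$.

**STEP (ii): The priors.** Take $C^\infty$ functions $\varphi,\psi$ with supports in $(0,1)$ and zero integrals. We require $\varphi=1$ on an interval of length greater than $1-\alpha/2$. We require $|\psi|\le1$ and $\int\psi^k\ne0$ for all $k\ge2$. For example, $\psi$ may be the sum of three disjoint translates of a nonnegative bump, with weights $1,-\frac12,-\frac12$.

Let $\varphi_j$ be $\varphi$ transported affinely to cell $j$, and let $S_j$ be the image of the interval on which $\varphi=1$. In part (b), centre $S_1$ at $0$ and take $\Lambda$ so large that $W$ lies in the middle half of $S_1$. In both cases $S=\bigcup S_j$ satisfies $\langle1_S\rangle\ge1-\alpha/2$.

Give each cell three parameters, all of them independent:

- a *height* $\theta_j$, uniform on $[-T,T]$;
- a *label*, equal to $k$ with probability $2^{k_0-1-k}$ for $k\ge k_0$;
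- a *phase*, uniform on $[0,1]$.

If cell $j$ has label $k$, lay down a grid of spacing $\ell/M_k$, offset by the phase times the spacing. The grid intervals contained in $S_j$ are called *subcells* with label $k$. Enumerate all the subcells as $W_i$, and let $\psi_i$ be $\psi$ transported to $W_i$. If $W_i$ has label $k$, put $\rho_i=M_k^{-r}$ and let $\xi_i$ be uniform on $\{0,1/k,\dots,1\}$, independently for different $i$. Define
$$f=\tfrac13\prod_j\{1+(e^{w\theta_j}-1)\varphi_j\}\prod_i(1+w\rho_i\xi_i\psi_i)\quad\text{on }(-1,2), \tag{5.2}$$
and $f=0$ elsewhere.

Since $\varphi_j=1$ on the subcells of cell $j$, the function $f-\frac13$ is the sum of two families of bumps. Each bump has zero integral, and supports are disjoint within each family. For each bump, the ratio of height to the $r$th power of width is at most $C(T+1)\Lambda^{-r}$. So $f\in\mathcal F$ if $\Lambda$ and $n$ are large. Note that the probability of $W_i$ under $f$ does not depend on the $\xi$'s.

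Let $P_0$ be the joint law of the parameters, the data and the randomization. Now fix $k\ge k_0$ and $g\in C_c^\infty(-T,T)$ with $|g|\le\frac12$. Write $M=M_k$ and $\rho=M^{-r}$. Constants may depend on $k$, $g$, $T$ and $\Lambda$. Define
$$\omega(l/k)=(-1)^{k-l}\binom kl2^{-k},\qquad0\le l\le k.$$
Let $\xi$ be uniform on $\{0,1/k,\dots,1\}$. For smooth real $H$, the mean value theorem for differences gives
$$E\{\omega(\xi)H(\xi)\}=(k+1)^{-1}(2k)^{-k}H^{(k)}(\xi^*)\quad\text{for some }\xi^*\in[0,1]. \tag{5.3}$$
In particular, $\omega$ is orthogonal to all polynomials of degree less than $k$.

For $W_i$ in cell $j$, write $g_i=g(\theta_j)$. From now on, sums and products over $i$ run over the subcells with label $k$. Define a second probability law by
$$dP_1/dP_0=\prod_i\{1+g_i\omega(\xi_i)\}.$$
This changes only the prior law of the $\xi_i$. It matters later that $P_0$ depends on neither $k$ nor $g$.

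**STEP (iii): The data barely distinguish $P_1$ from $P_0$.** Let $\mathcal G$ be generated by the data, the randomization, and all heights, labels and phases. Given $\mathcal G$, the $\xi$'s are independent under either law. The likelihood for $\xi_i$ is
$$\mathcal L_i(\xi)=\prod_{X_l\in W_i}\{1+w\rho\xi\psi_i(X_l)\}.$$
Put
$$\bar\omega_i=E_0\{\omega(\xi_i)\mid\mathcal G\}=E_\xi(\omega\mathcal L_i)/E_\xi\mathcal L_i,$$
where $E_\xi$ averages over a uniform $\xi$. The density of $P_0$ with respect to $P_1$ on $\mathcal G$ is $Y=\prod_i(1+g_i\bar\omega_i)^{-1}$.

For the rest of this step, condition on the heights, labels and phases. Let $N_i$ be the number of observations in $W_i$. Given the $N_i$, the $\bar\omega_i$ are independent with mean zero under $P_0$. The points in $W_i$ have joint density $E_\xi\mathcal L_i$ with respect to the uniform law, and this density is at least $1/(k+1)$ because $\mathcal L_i(0)=1$. With $\xi'$ an independent copy of $\xi$, it follows that
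$$\begin{aligned}E_0(\bar\omega_i^2\mid N_i)&\le(k+1)\,E\Big[\omega(\xi)\omega(\xi')\Big(1+w^2\rho^2\xi\xi'\int\psi^2\Big)^{N_i}\Big]\\&\le(k+1)\sum_{l\ge k}\binom{N_i}l(w\rho)^{2l}.\end{aligned}$$

Multinomial counts satisfy $E\prod_i\binom{N_i}{l_i}\le\prod_i(EN_i)^{l_i}/l_i!$. Also $w^2EN_i\le C/M$. Hence
$$E_0\bar\omega_i^2\le C\rho^{2k}M^{-k}. \tag{5.4}$$
Next, $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$, and there are at most $qM$ subcells with label $k$. The same multinomial bound gives
$$E_1Y^2=E_0Y\le E_0\prod_i\{1+E_0(\bar\omega_i^2\mid N_i)\}\le\exp(Cq\rho^{2k}M^{1-k}).$$
The exponent tends to zero by (5.1). Therefore, both conditionally and unconditionally,
$$E_1(Y-1)^2\le Cq\rho^{2k}M^{1-k}. \tag{5.5}$$

**STEP (iv): A consequence of accurate coverage.** For $u=0,1$ put $\bar{\mathcal C}_u=E_u(\mathcal C\mid\mathcal G)$. Both priors are supported in $\mathcal F$. Hence $|E_u\bar{\mathcal C}_u-\alpha|\le B_n$ and $E_1(\bar{\mathcal C}_1-\alpha)^2\le V_n$. Since
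$$E_0\bar{\mathcal C}_1-E_1\bar{\mathcal C}_1=E_1\{(Y-1)(\bar{\mathcal C}_1-\alpha)\},$$
we deduce from (5.5) and (5.1) that
$$|E_0(\bar{\mathcal C}_1-\bar{\mathcal C}_0)|\le2B_n+C\rho^k(qV_nM^{1-k})^{1/2}=o(\rho^k). \tag{5.6}$$

Let $\mathcal C_{(i)}=\langle1_{W_i}1\{f\in I\}\rangle$ be the contribution of $W_i$ to $\mathcal C$. Given $\mathcal G$, it is a function of $\xi_i$ alone. The remainder $\mathcal C-\sum_i\mathcal C_{(i)}$ has the same conditional mean under both laws. By Bayes' formula,
$$(1+g_i\bar\omega_i)\,E_1(\mathcal C_{(i)}\mid\mathcal G)=E_0[\{1+g_i\omega(\xi_i)\}\mathcal C_{(i)}\mid\mathcal G].$$
Consequently
$$\bar{\mathcal C}_1-\bar{\mathcal C}_0=\sum_ig_iE_0\{\omega(\xi_i)\mathcal C_{(i)}\mid\mathcal G\}-\sum_ig_i\bar\omega_iE_1(\mathcal C_{(i)}\mid\mathcal G).$$
The last sum is bounded in absolute value by $\sum_i|\bar\omega_i|\langle1_{W_i}\rangle$, whose $P_0$-mean is $O(\rho^kM^{-k/2})$ by (5.4). So (5.6) implies that
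$$\Gamma:=E_0\sum_ig_i\,\omega(\xi_i)\,\mathcal C_{(i)}=o(\rho^k). \tag{5.7}$$

**STEP (v): Evaluation of $\Gamma$.** For $x\in S_j$, let $p(x,y,\theta)$ be the probability that $\frac13e^{wy}\in I(x)$ in the following experiment. Cell $j$ has height $\theta$ and all its $\xi$'s are zero, while the other cells are drawn as under $P_0$. This function does not depend on $k$, on $g$, or on the phase of cell $j$. Put
$$\bar p_n(y,\theta)=\langle1_S\,p(\cdot,y,\theta)\rangle .$$

Now give cell $j$ label $k$, a fixed phase and height $\theta$. Let $W_i$ be the subcell containing $x$. Set $\rho\xi_i=z$, and draw everything else as under $P_0$. Write $\tilde p(x,y,\theta,z)$ for the resulting probability that $\frac13e^{wy}\in I(x)$. If $x$ lies in no subcell, the argument $z$ is absent.

We first compare $p$ and $\tilde p$. Take as reference the density (5.2) with the factors belonging to cell $j$ deleted. Given the remaining parameters, $p$ and $\tilde p$ are expectations of the same indicator, multiplied by $\prod_l\{1+u(X_l)\}$ and $\prod_l\{1+\tilde u(X_l)\}$ respectively. Here $u$ and $\tilde u$ vanish outside cell $j$, have mean zero, and are entire in $(\theta,z)$. Thus $p$ and $\tilde p$ extend to entire functions of these variables. On bounded sets of complex $(\theta,z)$,
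$$nE|u|^2\le C,\qquad nE|u-\tilde u|^2\le C(M^{-1}+\rho^2)\to0 .$$
For any $u_1,u_2$ with mean zero,
$$E\prod_l\{1+u_1(X_l)\}\overline{\{1+u_2(X_l)\}}=(1+Eu_1\bar u_2)^n.$$
It follows that the two products are bounded in $L_2$ and that their difference tends to zero in $L_2$. Hence
$$p=O(1),\qquad\tilde p-p=o(1), \tag{5.8}$$
uniformly in $x$, $y$, the phase and bounded complex $(\theta,z)$. By Cauchy's estimates, (5.8) also holds for each derivative in $(\theta,z)$.

For $x\in W_i$ we have $f(x)=\frac13e^{w(\theta+\zeta)}$, where
$$\zeta=\zeta(z)=w^{-1}\log\{1+wz\psi_i(x)\}.$$
Given the label, the phase and $z$, the mean of $g(\theta_j)1\{f(x)\in I(x)\}$ is therefore
$$H(z)=\frac1{2T}\int g(y-\zeta)\,\tilde p(x,y,y-\zeta,z)\,dy.$$
Here we have substituted $y=\theta+\zeta$. This shows that $H$ is smooth, although $\tilde p$ need not be smooth in $y$. Uniformly in $0\le z\le\rho$, we have $\zeta=o(1)$ and $\zeta'=\psi_i(x)+o(1)$, and each higher derivative of $\zeta$ is $o(1)$. By (5.8),
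$$H^{(k)}(z)=\frac{\{-\psi_i(x)\}^k}{2T}\int\partial_\theta^k\{g(\theta)p(x,y,\theta)\}\big|_{\theta=y}\,dy+o(1).$$

Apply (5.3) to $\xi\mapsto H(\rho\xi)$, and then average over the phase. The mean of $\psi_i(x)^k$ is $\int\psi^k\neq0$, unless $x$ is within $\ell/M$ of an end of $S_j$. The exceptional points have weight $O(M^{-1})$ in $\langle\cdot\rangle$. Averaging over $x$, and allowing for the probability of label $k$, we obtain
$$\Gamma=c'\rho^k\Big[\int\partial_\theta^k\{g(\theta)\bar p_n(y,\theta)\}\big|_{\theta=y}\,dy+o(1)\Big],$$
where $c'\ne0$ does not depend on $n$. In view of (5.7), and by linearity in $g$,
$$\int\partial_\theta^k\{g(\theta)\bar p_n(y,\theta)\}\big|_{\theta=y}\,dy\to0\qquad\text{for all }k\ge k_0,\ g\in C_c^\infty(-T,T). \tag{5.9}$$

We need two further consequences of (5.8). That result holds for each fixed label, and the law of the label does not depend on $n$. By dominated convergence, uniformly in $x\in S_j$, $y$ and $|\theta|\le T$,
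$$P_0\{\tfrac13e^{wy}\in I(x)\mid\theta_j=\theta\}=p(x,y,\theta)+o(1).$$
Similarly, using the substitution $y=\theta+\zeta$, with $\zeta=0$ if $x$ lies in no subcell,
$$P_0\{f(x)\in I(x)\}=\frac1{2T}\int_{-T}^Tp(x,y,y)\,dy+o(1).$$
Now $\int_{-T}^T1\{\frac13e^{wy}\in I(x)\}\,dy\le3e^{wT}|I(x)|/w$. Also $E_0\mathcal C\to\alpha$ and $\langle1_S\rangle\ge1-\alpha/2$. Hence, by (1.1),
$$\frac1{2T}\int_{-T}^T\!\int_{-T}^T\bar p_n(y,\theta)\,dy\,d\theta\le3A+o(1),\qquad\frac1{2T}\int_{-T}^T\bar p_n(y,y)\,dy\ge\frac\alpha2+o(1). \tag{5.10}$$

**STEP (vi): Passage to the limit.** For $|y|\le T$, expand
$$\bar p_n(y,\theta)=\sum_{l\ge0}c_{nl}(y)(\theta-y)^l/l!.$$
By (5.8) and Cauchy's estimates, $|c_{nl}(y)|\le C_R\,l!\,R^{-l}$ for every $R>0$. Along a further subsequence, each $c_{nl}$ converges weak-$*$ in $L_\infty(-T,T)$ to a function $c_l$ satisfying the same bounds. Put
$$\bar p(y,\theta)=\sum_{l\ge0}c_l(y)(\theta-y)^l/l!.$$
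For each $\theta\in[-T,T]$, the function $\bar p(\cdot,\theta)$ is the weak-$*$ limit of $\bar p_n(\cdot,\theta)$, and so is nonnegative almost everywhere. Both inequalities in (5.10) hold for $\bar p$, without the $o(1)$ terms.

On sequences $\mathbf c=(c_0,c_1,\dots)$ of distributions on $(-T,T)$, let $\partial$ denote termwise differentiation, and let $\mathcal S$ denote the shift $(\mathcal S\mathbf c)_l=c_{l+1}$. These operators commute. By Leibniz's rule, (5.9) says that
$$\{(\mathcal S-\partial)^k\mathbf c\}_0=\sum_{l=0}^k\binom kl(-\partial)^{k-l}c_l=0\qquad\text{for all }k\ge k_0.$$
Put $\mathbf c^*=(\mathcal S-\partial)^{k_0}\mathbf c$. Writing $\mathcal S=(\mathcal S-\partial)+\partial$, we find that for every $l\ge0$,
$$c_l^*=(\mathcal S^l\mathbf c^*)_0=\sum_{i=0}^l\binom li\partial^{\,l-i}\{(\mathcal S-\partial)^{k_0+i}\mathbf c\}_0=0 .$$

The series for $\bar p(\cdot,\theta)$ may be differentiated term by term in the sense of distributions. The $k_0+1$ series produced by Leibniz's rule converge separately, by the bounds on $c_l$, and so may be regrouped. This gives
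$$(-\partial_y)^{k_0}\bar p(y,\theta)=\sum_{l\ge0}c_l^*(y)(\theta-y)^l/l!=0 .$$
Therefore, for each $\theta\in[-T,T]$, the function $\bar p(\cdot,\theta)$ agrees almost everywhere on $(-T,T)$ with a nonnegative polynomial of degree less than $k_0$.

Expand this polynomial in Legendre polynomials, which are bounded by $1$. Since $\sum_{l<k_0}(2l+1)=k_0^2$, we obtain
$$\bar p(y,\theta)\le\frac{k_0^2}{2T}\int_{-T}^T\bar p(y',\theta)\,dy'\qquad\text{for almost every }y.$$
Outside a single null set of $y$, this holds for all rational $\theta\in[-T,T]$. Both sides are continuous in $\theta$, so it holds there for all $\theta\in[-T,T]$. Take $\theta=y$ and average over $[-T,T]$. By (5.10) and the definition of $T$,
$$\frac\alpha2\le\frac{3Ak_0^2}{2T}=\frac{3\alpha}8 .$$
This contradiction proves both parts of the theorem. $\square$
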